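# Sparsity of Gram Vectors for Beta-Ensembles: Constructions and Lower Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\beta=L^2$ with $L=2k\ge4$ fixed, and let $M$ be large. Up to explicit factors, the partition function ($m=0$) and the $m$th correlation function of an $M$-particle $\beta$-ensemble on the line or circle are hyperpfaffians of $L$-vectors built from a basis of polynomials. We ask how few non-zero coefficients these $L$-vectors can have when the basis is independent of the $m$ marked points. For the uniform circular weight the monomials leave on the order of $(m+1)M^{L-1}$, and for $m=0$ we prove that no basis improves this order. We then construct arbitrarily small perturbations of that weight which need only $O(M^k\max\{m,M^{k/(k+1)}\})$ coefficients, for $m$ up to a small multiple of $M$. If also $m\ge M^{1/(k+1)}$, this order is optimal among all weights and all bases. For $m=0$ we prove a universal lower bound of order $M^{k+1-1/k}$, which falls short of the construction by $1/(k(k+1))$ in the exponent.

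**MSC2020:** 15B52, 60B20, 15A75, 42C05

## 1 Introduction

A $\beta$-ensemble is a system of $M$ random points whose joint density is proportional to
$$\prod_{i<j}|x_j-x_i|^\beta\cdot\prod_{i=1}^M w(x_i).$$
It describes the eigenvalues of a random matrix or the particles of a log-gas [2]. The classical cases are solved by a change of basis. When $\beta=2$, orthogonal polynomials diagonalize the Gram matrix of the weight $w$. When $\beta=4$, skew-orthogonal polynomials reduce an antisymmetric Gram matrix to $M$ blocks [1].

When $\beta=L^2$ is even, the Gram matrix is replaced by an $L$-vector $\gamma$ whose hyperpfaffian is the partition function [4, 6]. Sinclair and Wells [9] extended this to the correlation functions, using $L$-vectors $\gamma_{\mathbf y}$ that depend on $m$ marked points. They propose looking for polynomials that make these $L$-vectors sparse, although they doubt that a diagonal form can be reached. Their model is the uniform circular ensemble, where the monomials leave on the order of $M^{L-1}$ of the $\binom{LM}{L}$ coefficients of $\gamma$. On grounds of symmetry they assert that this choice is best. Later work of Sinclair [7, 8] places $\gamma$ in a subspace of dimension $\beta(M-1)+1$, which reduces the number of parameters but not the number of non-zero coefficients.

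Here we study how far this program can go. For the uniform weight, we confirm that the monomials are optimal for $\gamma$ up to a constant factor. The uniform weight, however, is far from the best case. An arbitrarily small perturbation lowers the exponent from $L-1$ to less than $L/2+1$, and we show that no weight does much better. The exponents of $M$ for $\gamma$ are as follows.

| $\beta$ | uniform weight, best basis | our construction | lower bound for all weights |
|---|---|---|---|
| $16$ | $3$ | $8/3$ | $5/2$ |
| $36$ | $5$ | $15/4$ | $11/3$ |
| $4k^2$, $k\ge2$ | $2k-1$ | $k+1-\frac1{k+1}$ | $k+1-\frac1k$ |

For $\gamma_{\mathbf y}$, the construction and the lower bound agree up to constants when $m$ lies between $M^{1/(k+1)}$ and a small multiple of $M$.

The construction combines Bernstein–Szegő weights [11] with quadrature at multiple nodes, an idea associated with Turán [12]. The lower bound shows that every very sparse Gram vector comes from a quadrature of this kind. We also borrow Sylvester's description of the apolar ideal of a binary form [3], Castelnuovo's base-point-free pencil trick, and the Wronskian argument behind the Mason–Stothers theorem [5, 10]. The forms we need are proved below.

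Section 2 defines the ensembles and the quantity to be minimized. Section 3 collects facts about polynomials. Section 4 states the results, and Section 5 proves them.

## 2 $\beta$-Ensembles

### 2.1 Weights

Throughout, $L=2k\ge4$, $\beta=L^2$ and $0\le m\le M/2$. We set
$$N=L(M-m),\qquad d=\frac{\beta(M-1)}2=kN+kL(m-1),\qquad \kappa=\binom L2 .$$
Constants implied by $O$, $\ll$ and $\asymp$ depend only on $L$, as does the meaning of "$M$ large". We write $P_e$ for the complex polynomials of degree at most $e$, and $V=P_{N-1}$.

Let $W$ be $\mathbb R$ with Lebesgue measure $\mu$, or the unit circle $\mathbb T$ with Haar probability measure $\mu$. A *weight* is a function $w\ge0$ on $W$ that is not almost everywhere zero and has finite moments through order $2d$. Put $u=w$ on $\mathbb R$ and $u=(-1)^{d/2}x^{-d}w$ on $\mathbb T$, and define
$$\nu(F)=\int_W Fu\,d\mu,\qquad F\in P_{2d}.$$
Our general lower bound uses only the following property:
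$$F\in P_d\ \text{ and }\ \nu(FP_d)=0\quad\Longrightarrow\quad F=0. \tag{2.1}$$
To verify it, multiply $F$ by $\overline{F(\bar x)}$ on the line, or by $x^d\overline{F(1/\bar x)}$ on the circle. Applying $\nu$ gives $\pm\int|F|^2w\,d\mu$.

### 2.2 Gram Vectors and Their Supports

Let $\mathbf p$ be an ordered basis of $V$. Its $L$-element subsets $\mathfrak t$ index the standard basis $\mathbf e_{\mathfrak t}$ of $\Lambda^L\mathbb C^N$. For $\mathbf y\in W^m$, define
$$\gamma_{\mathbf y}=\sum_{\mathfrak t}\nu\Big(\mathrm{Wr}(\mathfrak t)\prod_{j=1}^m(x-y_j)^\beta\Big)\,\mathbf e_{\mathfrak t},$$
where $\mathrm{Wr}$ is the Wronskian. When $m=0$ this is the Gram $L$-vector $\gamma$. The hyperpfaffian $\mathrm{PF}\,\gamma_{\mathbf y}$ is the coefficient of the volume form in $\gamma_{\mathbf y}^{\wedge(M-m)}/(M-m)!$. By [9], the $m$th correlation function is a constant multiple of
$$\prod_{i<j}(y_j-y_i)^\beta\cdot\prod_j u(y_j)\cdot\mathrm{PF}\,\gamma_{\mathbf y}.$$
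This is stated in [9] for *complete monic families*, which have one monic member of each degree. A change of basis multiplies the hyperpfaffian by its determinant, so every basis of $V$ gives such a formula.

The *support* $\mathcal S$ is the set of $\mathfrak t$ whose coefficient is not identically zero in $\mathbf y$. The powers $(x-y)^\beta$ with $y\in W$ span $P_\beta$, so
$$\mathcal S=\{\mathfrak t:\nu(\mathrm{Wr}(\mathfrak t)P_{\beta m})\ne0\}.$$
We write $S_m(w,\mathbf p)=\#\mathcal S$, and $S_m(w)$ for its minimum over all bases. The basis may depend on $w$, $M$ and $m$, but not on $\mathbf y$.

## 3 Polynomials and Wronskians

### 3.1 Wronskians

Let $A$ be a set of $j$ linearly independent polynomials. The non-zero members of its span have exactly $j$ distinct orders of vanishing $e_1<\dots<e_j$ at a point $\xi$. We call these the *orders of $A$* at $\xi$. Taking lowest terms gives the standard formula
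$$\operatorname{ord}_\xi\mathrm{Wr}(A)=e_1+\dots+e_j-\binom j2. \tag{3.1}$$
In particular,
$$e_j\le\operatorname{ord}_\xi\mathrm{Wr}(A)+j-1\qquad\text{and}\qquad \operatorname{ord}_\xi\mathrm{Wr}(A)\ge\sum_{f\in A}\operatorname{ord}_\xi f-\binom j2 .$$
Formula (3.1) also holds with degrees in place of orders. Hence $\deg\mathrm{Wr}(A)\le j(N-j)$ when $A\subset V$.

Let $\Delta(\theta)=\prod_{a<c}(\theta_c-\theta_a)$. For a polynomial $F(x_1,\dots,x_L)$, set
$$\mathcal DF(x)=\big(\Delta(\partial_1,\dots,\partial_L)F\big)(x,\dots,x).$$
Then $\mathcal D\big(f_1(x_1)\cdots f_L(x_L)\big)=\mathrm{Wr}(f_1,\dots,f_L)$. The operator has order $\kappa$, so it kills every multiple of $(x_a-x_c)^{\kappa+1}$.

### 3.2 Quasi-Orthogonal Polynomials

If $h_1,h_2$ are coprime and their larger degree is $z$, then
$$h_1P_e+h_2P_e=P_{e+z}\qquad(e\ge z). \tag{3.2}$$
Indeed, the map $(a,b)\mapsto h_1a+h_2b$ on $P_e\times P_e$ has a kernel of dimension $e-z+1$.

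For $1\le e\le d$, let $\mathcal O_e=\{F\in P_{d+e}:\nu(FP_{d-e})=0\}$.

**Lemma 3.1** (Sylvester). *If (2.1) holds, there are coprime polynomials $G_1,G_2$ of degree $d+1$ such that $\mathcal O_e=G_1P_{e-1}+G_2P_{e-1}$ for $1\le e\le d$.*

*Proof.* By (2.1), the map $P_{d+e}\to P_{d-e}^*$ defined by $\nu$ is onto, so $\dim\mathcal O_e=2e$. Let $G_1,G_2$ be a basis of $\mathcal O_1$.

If they had a common zero $\xi$, the two independent polynomials $G_i/(x-\xi)\in P_d$ would be orthogonal to the hyperplane $(x-\xi)P_{d-1}$. This contradicts (2.1). For the same reason they cannot both lie in $P_d$, so we may choose both of degree $d+1$. The space $G_1P_{e-1}+G_2P_{e-1}$ then has dimension $2e$ and lies in $\mathcal O_e$. ∎

## 4 Results

Our first result applies to every ensemble defined in Section 2.

**Theorem 4.1.** *Let $L=2k\ge4$, let $M$ be large, and let $0\le m\le M/2$. Every weight $w$ on $\mathbb R$ or $\mathbb T$ satisfies*
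$$S_m(w)\gg M^k\Big(m+\min\Big\{M^{k/(k+1)},\ \big((m+1)M^{k-1}\big)^{1/k}\Big\}\Big).$$
*If $\mathbf p$ is a complete monic family, then $S_m(w,\mathbf p)\gg M^{k+1}$.*

In particular, $\gamma$ has $\gg M^{k+1-1/k}$ non-zero coefficients in every basis. For large $M$ it is therefore never diagonal, in contrast with the case $\beta=4$.

### 4.1 Circular $\beta$-Ensembles

For $w=1$ on $\mathbb T$ and the monomial basis, $\mathcal S$ consists of the sets of exponents whose sum is within $\beta m/2$ of $L(N-1)/2$; see [9]. There are $\asymp(m+1)M^{L-1}$ such sets. The following weights do much better.

**Theorem 4.2.** *For $L=2k\ge4$ there is a constant $c_L\in(0,1/2]$ with the following property. Let $M$ be large and $0\le m\le c_LM$, and put*
$$n=\max\{m,\lceil M^{k/(k+1)}\rceil\},\qquad r=\lfloor d/n\rfloor+2 .$$
*Let $\phi$ be a positive trigonometric polynomial of degree at most $n$, and let $0<\varepsilon<1$. Then the weight*
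$$w(x)=\phi(x)\,|x^n-\varepsilon|^{-2r}$$
*on $\mathbb T$ satisfies $S_m(w)\ll nM^k$.*

The basis is explicit, and $w\to\phi$ uniformly as $\varepsilon\to0$. When $m\ge M^{1/(k+1)}$, the minimum in Theorem 4.1 is $M^{k/(k+1)}$, so the two theorems match.

**Corollary 4.3.** *For $L=2k\ge4$, large $M$ and $M^{1/(k+1)}\le m\le c_LM$,*
$$\min_w S_m(w)\asymp M^k\max\{m,M^{k/(k+1)}\}.$$

The weights in Theorem 4.2 depend on $M$, but a single weight can serve along a subsequence.

**Corollary 4.4.** *Let $L=2k\ge4$. Uniformly arbitrarily close to any positive continuous function on $\mathbb T$, there is a positive continuous weight $w$ such that, for infinitely many $M$,*
$$S_m(w)\ll M^{k+1-1/(k+1)}\qquad\text{for all }\ 0\le m\le M^{k/(k+1)}.$$

At $\phi=1$ and $\varepsilon=0$ the saving disappears.

**Theorem 4.5.** *For even $L\ge4$ and large $M$, the uniform weight on $\mathbb T$ satisfies $S_0(1)\asymp M^{L-1}$.*

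### 4.2 Future Directions

When $m$ is of smaller order than $M^{1/(k+1)}$, our bounds do not match. The first open case is $\beta=16$ and $m=0$, where the minimum lies between constant multiples of $M^{5/2}$ and $M^{8/3}$. We also do not know whether one fixed weight can satisfy Corollary 4.4 for all large $M$. Finally, our results count coefficients. They do not give a fast evaluation of the hyperpfaffian.

## 5 Proofs

### 5.1 A Contraction Lemma

Extend $\nu$ arbitrarily to a linear functional on $\mathbb C[x]$. Call $F(x_1,\dots,x_L)$ *null* if $\nu(P_{\beta m}\,\mathcal DF)=0$. For $A\subset\mathbf p$, let $\sigma(A)$ count the $f\in\mathbf p\setminus A$ for which $A\cup\{f\}$ is contained in a member of $\mathcal S$. For each fixed $j$,
$$\sum_{\#A=j}\sigma(A)\ll\#\mathcal S. \tag{5.1}$$

Below, $s$ is an integer with $1\le s\le c_0M$. The constant $c_0>0$ depends only on $L$. It is chosen after the constants in the $O(s)$ terms, so that each of these terms is as small a fraction of $N$ as we need. A degree bound such as $N-O(s)$ means $N-Cs$ for a suitable constant $C$.

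**Lemma 5.1.** *Let $A=\{f_1,\dots,f_j\}\subset\mathbf p$, where $j\le L-2$ and $\sigma(A)\le s$. There is a non-zero polynomial $q$ of degree $O(s)$ such that:*

(a) *$f_1(x_1)\cdots f_j(x_j)\,q(x_{j+1})\,E(x_{j+1},\dots,x_L)$ is null whenever $E$ has degree at most $N-O(s)$ in each variable;*

(b) *$\nu\big(q\,\mathrm{Wr}(A)\,P_{\beta m+(L-j)N-O(s)}\big)=0$.*

*Proof.* Let $K$ be the span of the basis elements not counted by $\sigma(A)$. It has codimension at most $s$ in $V$, and every element of
$$f_1\otimes\dots\otimes f_j\otimes K\otimes V\otimes\dots\otimes V$$
is null. The space $K'=\{h\in P_{N-1-\kappa}:hP_\kappa\subset K\}$ has dimension at least $N-\kappa-(\kappa+1)s$.

Let $q$ be the greatest common divisor of $K'$. Choose $qh_1\in K'$ of largest degree, and $qh_2\in K'$ with $h_2$ coprime to $h_1$. Put $e=\deg h_1$. Then $e+1\ge\dim K'$ and $e+\deg q\le N-1-\kappa$. Thus $e=N-O(s)$ and $\deg q=O(s)$.

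Suppose $E(x,y)$ has degree at most $e$ in each variable. Applying (3.2) to $E(y,y)$ gives
$$E(x,y)=h_1(x)a(y)+h_2(x)b(y)+(x-y)E_1(x,y),$$
where $a,b\in P_e$ and $E_1$ obeys the same degree bounds as $E$. Iterating,
$$q(x)E(x,y)\equiv\sum_{c=0}^\kappa(x-y)^c\,q(x)\big(h_1(x)a_c(y)+h_2(x)b_c(y)\big)\pmod{(x-y)^{\kappa+1}}.$$
The right side lies in $K\otimes V$. Take $(x,y)=(x_{j+1},x_{j+2})$ and expand in monomials in the remaining variables. This proves (a).

For (b), expand $\Delta(\partial)=\det[\partial_a^{\,c}]$ along the first $j$ variables. Exactly one term has the highest order $\kappa'=j+\dots+(L-1)$ in the other variables, namely
$$\mathrm{Wr}(A)\,(\partial_{j+1}\cdots\partial_L)^j\,\Delta(\partial_{j+1},\dots,\partial_L).$$
Since $L-j\ge2$, we can choose distinct non-zero numbers $\theta_{j+1},\dots,\theta_L$ with sum zero. Apply (a) to $(\sum\theta_ax_a)^{\kappa'}E$. The first factor vanishes to order $\kappa'$ on the diagonal, so $\mathcal D$ returns a non-zero constant times $q\,\mathrm{Wr}(A)\,E(x,\dots,x)$. The polynomials $E(x,\dots,x)$ span $P_{(L-j)N-O(s)}$, and (b) follows. ∎

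### 5.2 Proof of Theorem 4.1

Fix a basis $\mathbf p$, and let $S=\#\mathcal S$.

We first arrange that every member of $\mathbf p$ has degree $N-1$. Choose a point $\xi$ at which none vanishes, and apply $f\mapsto x^ef(\xi+1/x)$ on each $P_e$. These maps respect products. They also respect the Wronskian $V^L\to P_{L(N-L)}$ up to a fixed sign, as one checks on powers of $x-\xi$. Transporting $\nu$ therefore preserves both $\mathcal S$ and (2.1).

Put $s=1+\lfloor C_0S/M^k\rfloor$, where $C_0$ is a large constant. If $s>c_0M$, then $S\gg M^{k+1}$ and both assertions hold. So assume $s\le c_0M$.

Call a subset of $\mathbf p$ with at least $k$ elements *good* if each of its $k$-subsets $A$ has $\sigma(A)\le s$. By (5.1), we can choose $C_0$ so that a uniformly random $(\kappa+1)$-subset is good with probability at least $1-1/(16k)$. Call a rational function *small* if it is a quotient of polynomials of degree $O(s)$. A bounded number of field operations and differentiations preserves smallness.

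**Step 1: $m=O(s)$.** For a good $k$-set $A$, Lemma 5.1(b) gives a non-zero $F=q\,\mathrm{Wr}(A)$ with
$$\deg F\le d-kLm+O(s),\qquad \nu\big(FP_{d+kLm-O(s)}\big)=0. \tag{5.2}$$
This contradicts (2.1) unless $m=O(s)$. It follows that $kN=d+O(s)$.

**Step 2: ratios within a good $(k+1)$-set are small.** Let $\mathbf f=(f_0,\dots,f_k)$ list such a set. Let $q$ be the product of the polynomials supplied by Lemma 5.1 for its $k$-subsets. By (5.2) and Lemma 3.1,
$$(-1)^i\,q\,\mathrm{Wr}(f_0,\dots,\widehat{f_i},\dots,f_k)=a_iG_1+b_iG_2,$$
where $a_i,b_i$ have degree $O(s)$. Write $\mathbf a=(a_i)$ and $\mathbf b=(b_i)$. Expanding a determinant with a repeated row gives
$$G_1\,(\mathbf a\cdot\mathbf f^{(c)})+G_2\,(\mathbf b\cdot\mathbf f^{(c)})=0\qquad(0\le c<k).$$
Both dot products have degree at most $N+O(s)$, and this is at most $d$ because $k\ge2$. Since $G_1,G_2$ are coprime of degree $d+1$, both dot products vanish.

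We may assume $\mathbf a\ne0$. Then $\mathbf a\cdot\mathbf f^{(k)}\ne0$, since $\mathrm{Wr}(\mathbf f)\ne0$. Repeated differentiation gives
$$\mathbf a^{(e)}\cdot\mathbf f^{(c)}=\begin{cases}0,&e+c<k,\\(-1)^e\,\mathbf a\cdot\mathbf f^{(k)},&e+c=k.\end{cases}$$
Thus $\mathbf a,\dots,\mathbf a^{(k-1)}$ are independent over $\mathbb C(x)$, and $\mathbf f$ spans their orthogonal complement. By Cramer's rule, all ratios $f_i/f_j$ are small.

By averaging, we can fix $G\in\mathbf p$ such that the union $T$ of the good $(\kappa+1)$-sets containing $G$ omits at most $N/(16k)$ members of $\mathbf p$. Then $f/G$ is small for every $f\in T$.

Our initial change of variable preserves the degree of each ratio. So the members of $T$ originally had degrees within $O(s)$ of one another. This is impossible for a complete monic family, which proves the second assertion of the theorem.

**Step 3: $G$ has $O(s)$ distinct zeros.** Let $\{f_0,\dots,f_\kappa\}$ be a good set containing $G$. The functions $h_i=f_i/G$ are small and have non-zero Wronskian. For each $0\le c\le\kappa$, solve the system
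$$\sum_i h_i^{(e)}\,v_{ci}=c!\,\delta_{ec}\qquad(0\le e\le\kappa)$$
by Cramer's rule, and clear denominators. This produces polynomials $p\ne0$ and $p_{ci}$ of degree $O(s)$ with
$$\sum_i f_i(y)\,p_{ci}(x)\equiv p(x)\,G(y)\,(y-x)^c\pmod{(y-x)^{\kappa+1}}. \tag{5.3}$$

Let $Q$ be the product of $p^k$ and the polynomials $q$ from Lemma 5.1 for all $k$-subsets of $\{f_0,\dots,f_\kappa\}$. Multiply $k$ instances of (5.3), with $x=x_L$ and $y=x_1,\dots,x_k$, and apply Lemma 5.1(a). Terms with a repeated $f_i$ are killed by $\mathcal D$. We conclude that
$$R(x_1,\dots,x_L)\prod_{a\le k}G(x_a)\prod_{a>k}g_a(x_a) \tag{5.4}$$
is null whenever $\deg R\le\kappa$ and the $g_a$ are multiples of $Q$ of degree at most $N-O(s)$. Here $R$ is expanded in powers of $x_a-x_L$ for $a\le k$.

Choose real numbers $\theta_1<\dots<\theta_L$ with sum zero, and put $\ell=\sum\theta_ax_a$. This form vanishes on the diagonal, so the Leibniz rule gives
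$$\mathcal D(\ell^\kappa F)=\kappa!\,\Delta(\theta)\,F(x,\dots,x),$$
$$\mathcal D(\ell^{\kappa-1}F)=(\kappa-1)!\sum_a(\partial_a\Delta)(\theta)\,(\partial_aF)(x,\dots,x).$$
Taking $R=\ell^\kappa$ in (5.4) yields
$$\nu\big(Q^kG^kP_{d-O(s)}\big)=0. \tag{5.5}$$

Next take $R=\ell^{\kappa-1}$. Require $Q^2\mid g_a$, and lower the degree bound on the $g_a$ by a further $O(s)$. The terms that differentiate some $g_a$ are then killed by (5.5). The others add up to $(\kappa-1)!\,G^{k-1}G'\prod g_a$ times
$$\sum_{a\le k}(\partial_a\Delta)(\theta)=\Delta(\theta)\sum_{a\le k<c}\frac1{\theta_a-\theta_c}\ne0.$$
Hence
$$\nu\big(Q^{2k}G^{k-1}G'P_{d-O(s)}\big)=0. \tag{5.6}$$

Let $G_0=\gcd(G,G')$, and let $z=\deg(G/G_0)<N$ be the number of distinct zeros of $G$. Apply (3.2) to $G/G_0$ and $G'/G_0$. By (5.5) and (5.6), the polynomial $F=Q^{2k}G^{k-1}G_0$ satisfies
$$\deg F\le d-z+O(s),\qquad \nu\big(FP_{d+z-O(s)}\big)=0.$$
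Now (2.1) forces $z=O(s)$.

**Step 4: a quadrature with few nodes.** Let $\xi_1,\dots,\xi_n$ be the distinct zeros of $QG$, so $n=O(s)$. Put $b_i=\operatorname{ord}_{\xi_i}G$, so $\sum b_i=N-1$. By (5.5), $\nu$ kills all multiples of $Q^kG^k$ in $P_D$, for some $D=2d-O(s)$ with $D\le2d$. Therefore
$$\nu=\lambda_1+\dots+\lambda_n\qquad\text{on }P_D,$$
where $\lambda_i$ is a linear combination of derivatives at $\xi_i$. Let $r_i-1$ be the highest order that occurs in $\lambda_i$, with $r_i=0$ if $\lambda_i=0$.

We have $r_i\le kb_i+k\operatorname{ord}_{\xi_i}Q$. We also have $\sum r_i>D-d$, since otherwise $\prod(x-\xi_i)^{r_i}$ would violate (2.1). Together these give $\sum|r_i-kb_i|=O(s)$.

For $A\subset T$ with $1\le\#A<L$, define
$$\delta_i(A)=|r_i-kb_i|+k\max\{|e-b_i|:e\text{ is an order of }A\text{ at }\xi_i\}.$$
We claim that
$$\sum_i\delta_i(A)=O(s). \tag{5.7}$$
Write $A=(G/q)A^*$, where $q$ and the members of $A^*$ are polynomials of degree $O(s)$. By (3.1), each $|e-b_i|$ is at most $\operatorname{ord}_{\xi_i}q+\operatorname{ord}_{\xi_i}\mathrm{Wr}(A^*)+L$. Summing over $i$ proves the claim.

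Put $a_i=\lfloor b_i/(8k)\rfloor$. By Hermite interpolation, the map that records the first $a_i$ Taylor coefficients at every $\xi_i$ is onto from $V$. Take a non-zero maximal minor of its matrix in the basis $\mathbf p$, and expand along the blocks of rows belonging to the nodes. A non-zero term gives disjoint sets $B_i\subset\mathbf p$ of size $a_i$ such that all orders of $B_i$ at $\xi_i$ are less than $a_i$. Let $T_i=B_i\cap T$ and $t_i=\#T_i$. Then
$$\sum_i t_i\ge\frac{N-1}{8k}-n-\frac N{16k}\ge\frac N{20k}.$$

**Step 5: counting.** Fix a $(k-1)$-subset $A'\subset T$. Call $i$ *admissible* if
$$\delta_i(A')\le b_i/8\qquad\text{and}\qquad t_i\ge N/(80kn).$$
Since $t_i\le b_i$, indices failing the first condition contribute $O(s)$ to $\sum t_i$, by (5.7). Indices failing the second contribute at most $N/(80k)$. Thus
$$\sum_{i\text{ admissible}}t_i\gg M,\qquad\text{and}\qquad b_i\ge t_i\gg M/s\ \text{ for admissible }i. \tag{5.8}$$
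By the choice of $c_0$, these $t_i$ exceed any required constant.

Fix an admissible $i$. Choose $A''\subset T_i$ of size $k$ if $m\ge1$, and of size $k-1$ if $m=0$. At $\xi_i$ the orders of $A''$ are less than $a_i$, while those of $A'$ exceed $a_i$. Hence $A=A'\cup A''$ is a disjoint union, and its orders are those of $A'$ and $A''$ together. Let $\Sigma$ be their sum, and put
$$\rho=r_i-1+\kappa-\Sigma.$$
Admissibility and $ka_i\le b_i/8$ give $3b_i/4\le\rho\le9b_i/8+\kappa$. Also $b_i\le\delta_i(A'')=O(s)$.

For $0\le a\le\rho$, define
$$g_a=(x-\xi_i)^a\prod_{l\ne i}(x-\xi_l)^{\delta_l(A)+\kappa}.$$
These polynomials have degree $O(s)$, so they lie in $V$. The polynomials to which we apply $\nu$ below have degree at most $2d-N+O(s)\le D$. Since $\#A\ge k$, an $L$-fold Wronskian containing $A$ and some $g_a$ vanishes to order at least $r_l$ at each $\xi_l$ with $l\ne i$. So only $\lambda_i$ contributes.

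*Suppose $m\ge1$*, so that $\#A=L-1$. Consider the matrix
$$\Big[\nu\big((x-\xi_i)^c\,\mathrm{Wr}(A,g_a)\big)\Big],\qquad 0\le a\le\rho,\quad 0\le c\le\min\{\beta m,\rho\}.$$
By (3.1), an entry vanishes when $a+c>\rho$. It is non-zero when $a+c=\rho$ and $a$ is not an order of $A$, because the argument then has order exactly $r_i-1$. The rank is therefore at least $\min\{\beta m,\rho\}+2-L$. On the other hand, the bilinear form $(g,p)\mapsto\nu(p\,\mathrm{Wr}(A,g))$ on $V\times P_{\beta m}$ has rank at most the number of members of $\mathcal S$ containing $A$. That number is thus $\gg\min\{m+1,t_i\}$.

*Suppose $m=0$*, so that $\#A=L-2$. Consider instead
$$\big[\nu(\mathrm{Wr}(A,g_a,g_c))\big],\qquad 0\le a,c\le\rho.$$
Entries vanish for $a+c>\rho$. For $a+c=\rho$ they are non-zero, provided $a\ne c$ and neither is an order of $A$. The rank is at least $\rho-2L$. It is at most twice the number of members of $\mathcal S$ containing $A$, so that number is $\gg t_i$.

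Now sum over $A''$. In both cases we obtain $\gg t_i^k\min\{m+1,t_i\}$ pairs $(A'',\mathfrak t)$ with $A'\cup A''\subset\mathfrak t\in\mathcal S$. The sets $T_i$ are disjoint, so each $\mathfrak t$ arises from $O(1)$ triples $(A',i,A'')$. Summing over $A'$ and $i$, and using (5.8),
$$sM^k\gg S\gg M^{k-1}\cdot M\cdot(M/s)^{k-1}\min\{m+1,M/s\}.$$
Hence $s^k\gg(m+1)M^{k-1}$ or $s^{k+1}\gg M^k$. In particular $s$ is large, so $S\gg sM^k$. Together with $s\gg m$ from Step 1, this proves the theorem. ∎

### 5.3 Proof of Theorem 4.2

On the circle,
$$\nu(F)=\pm\frac1{2\pi\sqrt{-1}}\oint_{\mathbb T}\frac{F(x)\,\phi(x)\,x^{nr-d-1}}{(x^n-\varepsilon)^r(1-\varepsilon x^n)^r}\,dx .$$
Since $nr\ge d+n+1$, the factor $\phi(x)x^{nr-d-1}$ is a polynomial. By Cauchy's theorem, $\nu$ kills every multiple of $(x^n-\varepsilon)^r$.

Let $\xi_1,\dots,\xi_n$ be the roots of $x^n-\varepsilon$. Put $b=\lfloor N/n\rfloor$, and choose $b_i\in\{b,b+1\}$ with sum $N$. By partial fractions, the polynomials
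$$f_{i,a}=(x-\xi_i)^a\prod_{l\ne i}(x-\xi_l)^{b_l},\qquad 1\le i\le n,\quad 0\le a<b_i,$$
form a basis of $V$. We call those with first index $i$ the $i$th *block*.

Set $C=k+kL+2+\kappa$. Since $m\le n$, we have $r+\kappa\le kb+C$. For small $c_L$ and large $M$, we also have $b\ge C$.

Let $\mathfrak t\in\mathcal S$. Then $\mathrm{Wr}(\mathfrak t)$ has order less than $r$ at some $\xi_i$. Suppose $\mathfrak t$ has $j$ members in block $i$, with second indices $a_1,\dots,a_j$. By (3.1),
$$(L-j)b+a_1+\dots+a_j<kb+C.$$
This forces $j\ge k$, and if $j=k$ it forces $a_1,\dots,a_k<C$.

There are $\ll nN^k$ sets with $j=k$. There are $\ll nb^{k+1}N^{k-1}\le b^kN^k$ sets with $j>k$. Finally $b^k\ll(M/n)^k\le n$, so $\#\mathcal S\ll nM^k$. ∎

### 5.4 Proof of Corollary 4.4

Start with a positive trigonometric polynomial $\phi_1$ close to the given function. Suppose $\phi_j$ is positive and has degree at most $D_j$. Choose $M_j$ larger than all previous choices, and so large that $n=\lceil M_j^{k/(k+1)}\rceil$ exceeds $2D_j$. Let $d_j$ and $r$ be the corresponding parameters.

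Normalize $|x^n-\varepsilon|^{-2r}$ to have mean one, and let $w_j$ be its product with $\phi_j$. The normalized factor is a function of $x^n$, so $w_j$ and $\phi_j$ have the same Fourier coefficients through order $D_j$. Let $\phi_{j+1}$ be the Fourier partial sum of $w_j$ of some order $D_{j+1}\ge\max\{D_j,d_j\}$.

Since $w_j$ is real analytic, we can make $\|\phi_{j+1}-\phi_j\|_\infty$ as small as we like by taking $\varepsilon$ small and then $D_{j+1}$ large. We may thus arrange that the $\phi_j$ stay positive and converge uniformly to a positive $w$ close to $\phi_1$. The weights $w$ and $w_j$ have the same Fourier coefficients through order $d_j$, so they define the same $\nu$ when $M=M_j$. Now apply Theorem 4.2 to $w_j$. ∎

### 5.5 Proof of Theorem 4.5

The monomials give the upper bound. For the lower bound, note that $m=0$, that $d=k(N-L)$, and that $\pm\nu(F)$ is the coefficient of $x^d$ in $F$. Put $j=L-2$ and $s=\lfloor c_0M\rfloor$. Suppose some basis has $\#\mathcal S\le\eta M^{L-1}$, where $\eta$ is sufficiently small in terms of $c_0$ and $L$.

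Choose $T_0\subset\mathbf p$ of size $N/2$ whose members are linearly independent modulo $x^{N/2}$. Choose $T_\infty\subset\mathbf p$ of size $N/2$ whose members are linearly independent modulo $P_{N/2-1}$. Draw $j$ elements from each of $T_0$, $T_\infty$ and $\mathbf p$, uniformly and independently.

By (5.1), the probability of a repetition, or of a $j$-subset with $\sigma>s$, is $O(1/M+\eta/c_0)<1$. So there is a $3j$-set $B\subset\mathbf p$ all of whose $j$-subsets have $\sigma\le s$, and which contains $j$-sets $A_0\subset T_0$ and $A_\infty\subset T_\infty$. By (3.1),
$$\operatorname{ord}_0\mathrm{Wr}(A_0)\le(k-1)N,\qquad \deg\mathrm{Wr}(A_\infty)\ge(k-1)N-\kappa. \tag{5.9}$$

Multiply together the polynomials given by Lemma 5.1(b) for the $j$-subsets of $B$. We obtain one $q\ne0$ of degree $O(s)$, and an integer $e=2N-O(s)$ with $N\le e\le d$, such that every $j$-subset $A\subset B$ satisfies
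$$q\,\mathrm{Wr}(A)=X_A+Y_A,\qquad \deg X_A<d-e,\qquad x^{d+1}\mid Y_A .$$

Let $\mathbf f$ be the vector listing $B$, and put $\Omega=\mathbf f\wedge\mathbf f'\wedge\dots\wedge\mathbf f^{(j-1)}$. The coordinates of $\Omega$ are the $\mathrm{Wr}(A)$, so $q\Omega=X+Y$. For $c<j$,
$$X\wedge\mathbf f^{(c)}+Y\wedge\mathbf f^{(c)}=0.$$
The first term has degree less than $d$, and the second is divisible by $x^{d+1}$. Hence both vanish. A $j$-vector annihilated by wedging with $j$ independent vectors is a multiple of their wedge product. So $X$ and $Y$ are multiples of $\Omega$ over $\mathbb C(x)$.

By (5.9), $X_{A_0}\ne0$ and $Y_{A_\infty}\ne0$. Therefore $Y_A/X_A$ is a non-zero rational function independent of $A$. Write it as $h/g$ in lowest terms. Then $X_A=gR_A$ and $Y_A=hR_A$ for polynomials $R_A$, so $g+h$ divides every $q\,\mathrm{Wr}(A)$. Moreover,
$$\operatorname{ord}_0h-\deg g\ \ge\ \operatorname{ord}_0Y_A-\deg X_A\ >\ e .$$
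In particular, $g+h$ has degree $\deg h$ and does not vanish at $0$.

Let $z$ be the number of distinct zeros of $g+h$. The polynomial $gh'-g'h$ is non-zero and has degree less than $\deg g+\deg h$. It vanishes to order at least $\operatorname{ord}_0h-1$ at $0$. It also has at least $\deg h-z$ zeros, counted with multiplicity, at the zeros of $g+h$. Hence
$$z\ge\operatorname{ord}_0h-\deg g>e.$$
After discarding the zeros of $q$, we find that $\Omega$ vanishes at $2N-O(s)$ or more distinct points.

At such a point the orders $e_1<\dots<e_{3j}$ of $B$ satisfy $e_j\ge j$, and therefore $e_a\ge a$ for all $a\ge j$. By (3.1), $\mathrm{Wr}(B)$ vanishes there to order at least $2j+1$. But $\mathrm{Wr}(B)$ is non-zero and has degree at most $3jN$, so there are at most $3N/2$ such points. This contradiction completes the proof. ∎
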